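# THE COST OF SHRINKING A TEAM THAT LEARNS SUBSEQ(A)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fenner, Gasarch, and Postow studied machines that read a language $A$ and converge to a DFA for its subsequence closure. They determined how many mind-changes one machine needs in order to replace a team, and asked what happens when the replacement is also a team. We give an explicit formula for the number of mind-changes that $n$ machines need to replace $m>n$ machines making $b$ mind-changes each. The formula is off by at most one for all $m,n,b$, where the earlier bounds differed by a factor of about two. It is exact when $n=1$, when $b=0$, and whenever $m\ge 2n^2$ and $b\ge 6n^3$. We also give an algorithm that decides every instance of their eight-parameter inclusion problem for teams, mind-changes, and anomalies.

## §1. Introduction.

Throughout, $\Sigma$ is a finite alphabet containing $0$ and $1$.

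**Definition 1.1.** For $A\subseteq\Sigma^*$, let $\mathrm{SUBSEQ}(A)$ consist of all strings obtained by deleting zero or more letters from a member of $A$.

By a theorem of Higman [6], this language is always regular. Fenner, Gasarch, and Postow [4] investigated when a DFA for it can be inferred from $A$. They proved the following exact trade-off between teams and mind-changes.

**Theorem 1.2** ([4, Theorems 5.48 and 5.49]). *Let $m\ge2$. The number of mind-changes a single machine needs to replace an arbitrary team of $m$ machines with $b$ mind-changes each is $2m(b+1)-3$ if $b\ge1$, and $2m-2$ if $b=0$.*

In [4, Section 7] they ask for the corresponding result with $n$ machines in place of one. They also ask the more general question in which several machines must succeed and anomalies are allowed. We address both questions.

## §2. The learning model and earlier work.

A *learner* is a Turing machine that reads the characteristic sequence of $A$, in length-lexicographic order, and outputs canonical minimal DFAs. We identify each conjecture with its language. We write $H=^*H'$ if $H$ and $H'$ differ on finitely many strings.

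**Definition 2.1** ([4]). Let $1\le u\le m$, $b\in\mathbb N$, and $d\in\mathbb N\cup\{*\}$. A class $\mathcal A$ is in $[u,m]\text{SUBSEQ-EX}^d_b$ if there are $m$ learners, each changing its mind at most $b$ times, such that on every $A\in\mathcal A$ at least $u$ of them converge to a language differing from $\mathrm{SUBSEQ}(A)$ on at most $d$ strings. Here $d=*$ means finitely many, and $d=0$ is omitted.

By suppressing excess conjectures, we may assume that the mind-change bound holds on all inputs. We use one result from [4].

**Theorem 2.2** ([4, Theorem 5.50]). *For finite $d$, $[u,m]\text{SUBSEQ-EX}^d_b=[u,m]\text{SUBSEQ-EX}_b$.*

For ordinary EX-learning of functions, such trade-offs were studied by Smith [10] and by Freivalds, Smith, and Velauthapillai [5]. Kalyanasundaram and Velauthapillai [7] settled the anomaly-free case in which one team member must succeed. In that setting no number of mind-changes makes up for a missing machine [10]. Our main case, $m>n$, therefore has no counterpart for EX.

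Reducing inclusion problems to finite games is a method used by Kummer and Stephan [8] and by Ambainis et al. [1]. Our reduction also takes two ideas from the proof of Theorem 1.2: following the least consistent conjecture, and diagonalizing with the languages $(0^*1^*)^i$. The resulting game is a paging problem [9] with a limit on the writes to each cell, as in wear leveling [2].

## §3. Summary of main results.

**Notation 3.1.** Let $c^*(m,n,b)$ be the least $c$ such that
$$[1,m]\text{SUBSEQ-EX}_b\subseteq[1,n]\text{SUBSEQ-EX}_c.$$
For $m>n\ge1$, put
$$\beta=\max_{s\in\mathbb N}\ \min\left\{(m-n)s,\ \left\lfloor\frac{bs}{s+1}\right\rfloor-(n-1)s\right\},\qquad T=(2m-n)(b+1)+\beta.$$
Taking $s=0$ shows that $\beta\ge0$.

**Theorem 3.2.** *For all $m>n\ge1$ and $b\ge0$,*
$$\lceil T/n\rceil-1\ \le\ c^*(m,n,b)\ \le\ \lceil T/n\rceil.$$
*The lower bound is an equality if $n=1$, if $b=0$, or if both $m\ge2n^2$ and $b\ge6n^3$.*

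We list some consequences and companion results.

1. For $n=1$ we have $\beta=\max\{b-1,0\}$, so Theorem 3.2 contains Theorem 1.2.

2. For general $n$ and $b\ge1$, the results of [4, Section 5.8] give
$$\lceil m(b+1)/n\rceil\le c^*+1\le\lceil(2m(b+1)-2)/n\rceil.$$
For example, they place $c^*(8,2,48)$ between $195$ and $390$. Its value is $360$.

3. For fixed $m>n$, the choice $s=\lfloor b/(m-1)\rfloor$ is optimal up to a constant. Hence
$$c^*(m,n,b)=\frac{m(2m-n-1)}{n(m-1)}\,b+O(1).$$
For $n\ge2$ and $m\ge b+n$, we have instead $\beta=b-2\sqrt{(n-1)b}+O(n)$. The square-root term is absent for a single learner.

4. There is an algorithm that decides, given all eight parameters, whether
$$[u,m]\text{SUBSEQ-EX}^d_b\subseteq[v,n]\text{SUBSEQ-EX}^{d'}_c$$
(Theorem 4.3). In particular $c^*$ is computable. The threshold $c^*$ is unchanged if $d$ is any finite number and $d'$ is arbitrary.

Outside the stated ranges, the formula alone leaves one value of $c$ undecided. For that value we have only the algorithm.

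## §4. Definitions and first results.

**Notation 4.1.** We write $B=b+1$, $C=c+1$, and $N=mB$.

### 4.1. Two finite games.

**Definition 4.2.** *Dealer* has $m$ pointers and *Keeper* has $n$ registers, all initially empty. A turn has two steps.

1. Dealer *requests* a card, new or old. If fewer than $u$ pointers are on it, he moves just enough pointers onto it to make $u$.
2. Keeper writes this card on any registers she chooses, erasing their contents. Afterwards at least $v$ registers must hold it.

Each pointer may be moved $B$ times and each register may be written $C$ times, counting the first use. Dealer wins if Keeper is ever unable to reply. Otherwise Keeper wins.

This is the *free game*. In the *nested game*, the requests may not contain a subsequence $x,y,x,y$ with $x\ne y$.

The nesting condition is the Davenport–Schinzel condition of order two [3]. At most $N$ cards occur, and we number them in order of first request. Nesting then says that a request for $x$ permanently forbids all cards $y>x$ introduced so far. Both games are thus reachability games on finite graphs. Their winners, and winning strategies, can be computed.

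**Theorem 4.3.** *The inclusion $[u,m]\text{SUBSEQ-EX}^d_b\subseteq[v,n]\text{SUBSEQ-EX}^{d'}_c$ holds if and only if either*

1. *$d$ is finite and Keeper wins the nested game, or*
2. *$d=d'=*$ and Keeper wins the free game.*

*Proof.* Suppose that (1) holds. By Theorem 2.2 we may take $d=0$. Put $H<H'$ if the first string on which $H$ and $H'$ differ lies in $H'$. This is a decidable linear order on regular languages, and it extends proper inclusion.

Run the given team on $A$. A language is *popular* at time $t$ if it is the latest conjecture of at least $u$ learners. It is a *candidate* at time $t$ if it has been popular at some time $\le t$ and contains $\mathrm{SUBSEQ}(A\cap\Sigma^{\le t})$. Whenever the least candidate is popular, let Dealer request it, moving only pointers $i$ for which it is learner $i$'s latest conjecture. Each pointer moves at most $B$ times.

The times at which a language is a candidate form an interval. In a request pattern $H,H',H,H'$, both languages would be candidates at the two middle times, and each would be less than the other. So the play is nested.

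Let Keeper follow her winning strategy, and let the $j$th new learner output the contents of register $j$. If the given team succeeds on $A$, then eventually $\mathrm{SUBSEQ}(A)$ is popular and is contained in every candidate. It is then requested forever. The registers stabilize, so at least $v$ new learners converge to it.

If (2) holds, use $=^*$-classes as cards, representing each by the first conjecture seen in it. At time $t$, request in turn every class containing the latest conjectures of at least $u$ learners. The correct class is requested infinitely often, so at least $v$ registers stabilize on it.

For the converse, suppose that Dealer wins the relevant game. Code his possible moves by $1,\dots,Q$, and put $L_x=(0^*1^*)^{N+1-x}$ for $1\le x\le N$. These languages are closed under subsequences, decrease with $x$, and have pairwise infinite differences. To a legal sequence of Dealer's moves $\mu_1,\mu_2,\dots$, with requests $x_1,x_2,\dots$, associate
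$$A=\bigcup_{t\ge1}A_t,\qquad A_t=\{w\in L_{x_t}:|w|=Qt+\mu_t\}.$$
Each $A_t$ is nonempty, so the moves can be read from $A$. If $x$ is first requested at time $t$, put
$$H_x=L_x\cup\mathrm{SUBSEQ}(A_1\cup\dots\cup A_{t-1}).$$

Let $\mathcal A$ be the class of such $A$ for which the requests are eventually constant. If their final value is $x$, then $L_x\subseteq\mathrm{SUBSEQ}(A)$, by padding with initial zeros. Hence $\mathrm{SUBSEQ}(A)=^*L_x=^*H_x$. In the nested game every request after the first request for $x$ is at least $x$, and so $\mathrm{SUBSEQ}(A)=H_x$. Let learner $i$ conjecture $H_y$ while pointer $i$ is on $y$. This puts $\mathcal A$ in $[u,m]\text{SUBSEQ-EX}_b$ in the nested case, and in $[u,m]\text{SUBSEQ-EX}^*_b$ in the free case.

Now fix $n$ learners with $c$ mind-changes each. Build $A$ by following Dealer's winning strategy. After defining $A_t$, run the learners for $t$ steps, during which they see only the part of $A$ already determined. When the strategy requests $x$, repeat that request until $v$ learners have latest conjectures $=^*L_x$. Then let Keeper write $x$ on those of their registers that do not already hold it, and resume the strategy.

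Successive writes on a register correspond to different conjectures of its learner, so these replies are legal. Since Dealer wins, some wait lasts forever. The resulting $A$ is in $\mathcal A$, and the team fails on it even with finitely many anomalies.

Finally, let $d=*$ and let $d'$ be finite. The constant conjecture $\emptyset$ puts the class of finite languages on the left side. By Theorem 2.2, it suffices to show that this class is not in $[1,n]\text{SUBSEQ-EX}_c$. As in [4, Theorem 5.47], start with $A=\emptyset$. Whenever some learner's latest conjecture is correct, add a string longer than any read or added so far. This happens at most $nC$ times, and the team fails on the final set. ⊣

### 4.2. Teams that do not shrink.

From now on $u=v=1$. The next proposition covers the case $m\le n$. It uses nothing about subsequences, and in view of [7] we claim no novelty for its strategy.

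**Proposition 4.4.** *If $m\le n$, then in either game Keeper wins if and only if $nC\ge mB$. If $m>n$, Dealer wins the free game.*

*Proof.* Dealer can force $mB$ writes by requesting new cards. If $m>n$, he wins the free game by cycling through $m$ cards.

Suppose that $m\le n$ and $nC\ge mB$. Assign distinct registers to the pointers. This suffices if $C\ge B$, so assume $C<B$. Let $e_i$ be the number of moves left to pointer $i$, and $f_i$ the number of writes left to its register. Keeper makes one write per pointer move and maintains two conditions:

- $f_i\le e_i$ for all $i$;
- if $f_i<e_i$, then no unassigned register has more than $e_i$ writes left.

Suppose that pointer $i$ moves, and take all values before the move. If $f_i=e_i$, Keeper uses its register. Otherwise, counting the remaining writes shows that the largest number $F$ of writes left to an unassigned register satisfies $1\le F\le e_i$. If $F=e_i$ or $f_i=0$, she first exchanges $i$'s register for one attaining $F$. She then writes on $i$'s register. The maximum $F$ does not increase, and both conditions persist. ⊣

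Thus $c^*(m,n,b)=\lceil mB/n\rceil-1$ for $m\le n$.

## §5. Main results.

In this section $m>n$ and the game is nested. By Theorem 4.3, Theorem 3.2 follows from Theorems 5.1, 5.8, and 5.9 below.

A request is a *deal* if a pointer moves, and a *recall* otherwise. Keeper may rename a card whenever a pointer moves onto it, and this preserves nesting. So we assume that every deal introduces a new card. The *color* of the card is the pointer used. We regard Dealer as starting with $B$ undealt cards of each color.

Cards dealt earlier are *older*. A card is *live* from its deal until its color is dealt again or an older card is recalled. Exactly the live cards can be recalled.

### 5.1. The lower bound.

**Theorem 5.1.** *Dealer can force $T$ writes. Hence he wins if $nC<T$.*

*Proof.* Fix $s$ attaining the maximum in Notation 3.1. Put $p=B+s$ and
$$k=\lceil p/(s+1)\rceil=1+\lceil b/(s+1)\rceil.$$
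Dealer plays $p$ phases, grouped into blocks of consecutive phases. Each block has its own color, and begins with the deal of one *base card* of that color.

In each phase he deals some number $h\ge0$ of cards of distinct other colors. He then recalls them from youngest to oldest, and finally recalls the base card. Keeper holds at most $n$ of these $h+1$ cards when the recalls begin, so the recalls force at least $h+1-n$ writes. After the last phase Dealer deals all remaining cards. The deals force $N$ writes in total.

If $k\le m$, he uses $k$ blocks of length at most $s+1$. He deals each block color in $b$ phases outside its block, which is possible because $p-(s+1)=b$. He deals each other color in $B$ phases. The number of writes forced by recalls is at least
$$N-k-(n-1)p=(m-n)B+\left\lfloor\frac{bs}{s+1}\right\rfloor-(n-1)s.$$

If $k>m$, he uses $m$ blocks of length at least $s+1$ and takes $h=m-1$ in every phase. Each color is dealt at most $1+p-(s+1)=B$ times. The recalls force at least $(m-n)(B+s)$ writes.

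In both cases the total is at least $N+(m-n)B+\beta=T$. ⊣

Both upper bounds will be reduced to the following calculation.

**Lemma 5.2.** *Let $X,p,k$ be integers with $0\le k\le m$. Suppose that*
$$X\le N-(n-1)p-k\tag{1}$$
*and*
$$X\le(j-n)p+(m-j)B\quad\text{for all }j\text{ with }k\le j\le m.\tag{2}$$
*Then $X\le T-N$.*

*Proof.* Put $s=p-B$ and $\Delta=X-(m-n)B$. We must show that $\Delta\le\beta$. Taking $j=m$ gives $\Delta\le(m-n)s$, which suffices if $s\le0$. For $s>0$, inequality (1) and the case $j=k$ also give
$$\Delta+(n-1)s\le\min\{b-(k-1),\ (k-1)s\}\le\frac{bs}{s+1}.$$
The last step averages the two terms with weights $s$ and $1$. Since the left side is an integer, $\Delta\le\beta$. ⊣

### 5.2. Queue strategies.

Keeper must keep the total number of writes low and also spread them over the registers. Our two strategies share one procedure.

Registers and colors are initially *open*, and may later be *retired*. The open registers form a queue. We use the following terms.

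- A *miss* is a request for a card of open color that no open register holds.
- A *reload* is a miss that is a recall.
- A card is *current* from its deal until its color is dealt again or an older card is reloaded. Live cards are current, and distinct current cards have distinct colors.
- A card in an open register is *obsolete* if it was dealt after the latest reload (if any), and it either is no longer current or has a retired color.

A reload takes effect at the moment of its request. On a miss, Keeper acts as follows.

1. If an open register holds an obsolete card, choose that register and *charge* the card to it. Otherwise choose the front of the queue.
2. If the *retirement rule*, specified later, applies to the chosen register, retire it. The rule may retire one open color with it. All requests of that color are from then on answered with this register. If the present request has that color, answer it and stop. Otherwise return to step 1.
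3. If the rule does not apply, write the requested card on the chosen register and move that register to the back of the queue.

Open registers are written only in step 3.

**Observation 5.3.** At step 1 there is at most one obsolete card, and between turns there is none.

Indeed, a deal makes at most one card obsolete, and the register holding it is chosen at once. Retiring a color makes at most its current card obsolete. If that color is the requested one, its current card is the requested card, which no open register holds.

For the rest of this subsection, fix a finite play whose last request is unanswered. Assume that it splits into a *body* and a *tail* as follows.

- The body ends with the $\ell$th write on a register $r_0$ that is never retired.
- The tail contains no retirement, and within the tail no reload comes after a deal of open color.

For $1\le\rho<\ell$, *round* $\rho$ ends with the $\rho$th write on $r_0$. Round $\ell$ is the rest of the play, including the tail.

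Split the sequence of reloads into maximal runs in which each card is strictly older than the one before it. These runs are the *descents*.

**Lemma 5.4.** *Let $y$ be the first card reloaded in a descent. Let $J$ be the stretch of play that begins with the preceding reload (or with the first turn, if there is none) and stops just before this descent.*

*During $J$, the card $y$ is written on an open register $r_y$, and at a later deal $r_y$ is chosen from the front. Every other register still open at that time has been written between these two events. At the end of $J$, the open registers hold distinct cards that are younger than $y$, current, and of open color.*

*Proof.* A reload ends the life of all younger cards. So $y$ is either the card of the preceding reload or a card dealt during $J$. Its color is open throughout $J$, so it is written on an open register $r_y$. It stays live, and hence is never obsolete. Since its next reload is a miss, $r_y$ must be chosen again during $J$, necessarily from the front. For $r_y$ to reach the front, every other register that stays open must be written.

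All misses in $J$ after the write of $y$ are deals. So at the end of $J$ each open register holds a card from its own such deal. By Observation 5.3 these cards are current and of open color. ⊣

**Lemma 5.5.**

(a) *In the body, each register is chosen from the front at most once per round. A register retired in round $\rho$ after $z$ writes has been charged at least $z+1-\rho$ cards.*

(b) *No round contains reloads from two different descents.*

(c) *Suppose that two successive reloads in the body lie either in the same round, or in different descents and consecutive rounds. Then fewer registers are ahead of $r_0$ in the queue at the second request than at the first.*

*Proof.* (a) A chosen register other than $r_0$ is retired or goes behind $r_0$, and it cannot reach the front before $r_0$ is written. A register retired after $z$ writes has been chosen $z+1$ times. At most $\rho$ of these choices carried no charge.

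(b) By Lemma 5.4, the stretch $J$ between two descents contains a write on $r_0$ and a later deal of open color. That deal precedes a reload, so it lies in the body. Hence the write is one of the first $\ell-1$ on $r_0$, and it ends a round.

(c) Suppose that the reloads lie in the same round. The front register chosen for the first is not $r_0$, and it is retired or moved behind $r_0$. No register gets ahead of $r_0$ before the second reload.

In the other case, $r_0$ is written exactly once during $J$. So $r_y\ne r_0$, and the write on $r_0$ falls between the two events of Lemma 5.4. A register that is behind $r_0$ when $J$ begins cannot be chosen before that write: it is not at the front, and it holds no card dealt since the latest reload. In particular $r_y$ starts ahead of $r_0$.

After the write on $r_0$, both $r_y$ and all registers that started behind $r_0$ are written or retired during $J$. So none of them is ahead of $r_0$ when $J$ ends. ⊣

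**Notation 5.6.** Let there be $R$ reloads and $p$ descents. Suppose that descent $t$ reloads $y_1,\dots,y_{q_t}$, and that $x_t$ registers are retired before it starts.

The cards *spent* in descent $t$ are $y_1,\dots,y_{q_t-1}$ together with the $n-x_t$ cards in the open registers at its start. Its *root* is the oldest live card of open color when $y_{q_t}$ is requested.

Let $K_0$ be the set of colors of roots, and let $k_0=|K_0|$. Let $W$ be the number of charged cards. Let $D$ be the number of cards that are undealt when their color is retired.

**Lemma 5.7.** *Just before descent $t$, its root and its $q_t+n-1-x_t$ spent cards are all current and have distinct open colors. No card is spent twice. Moreover,*
$$R\le N-(n-1)p-k_0-\Bigl(W+D-\sum_t x_t\Bigr).\tag{3}$$

*Proof.* The root is $y_{q_t}$ or an older card. Just before the descent, the root and all the $y_i$ are live and of open color. Together with Lemma 5.4, this gives the first assertion.

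Every card spent in descent $t$ is younger than $y_{q_t}$, so it is not current once $y_{q_t}$ is reloaded. It therefore cannot be spent again. Throughout its life, $y_{q_t}$ is an older live card of open color, so it is never a root.

A charged card becomes obsolete before the first reload that follows its deal, so it is neither spent nor a root. The cards counted by $D$ are not spent, charged, or roots. These four sets of cards are thus disjoint, and
$$N\ge\sum_t(q_t+n-1-x_t)+k_0+W+D.$$
This is (3). ⊣

### 5.3. One extra mind-change always suffices.

**Theorem 5.8.** *If $n(C-1)\ge T$, then Keeper wins.*

*Proof.* The *need* of a color is the number of its cards that are current or undealt. Needs never increase. Let $\nu$ be the largest need of an open color. At a miss, $\nu\ge1$. Keeper uses the following rule.

> Retire the chosen register if it has exactly $\nu$ writes left and some other open register has at least two writes left. Retire a color of need $\nu$ with it.

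A retired register has enough writes for all further requests of its color.

Initially $C>B=\nu$. Consider the play for as long as some open register has at least two writes left. Retirements preserve this condition. We claim that during this period every write in step 3 leaves its register with at least one write, and that whenever two or more registers are open, each has at least $\nu$ writes left.

Indeed, if only one register is open, it has at least two writes left. Otherwise the claim is preserved by any write on a register with more than $\nu$ writes left. A chosen register with exactly $\nu$ writes left is retired: if $\nu\ge2$, every other open register has at least two writes left, and if $\nu=1$, some other one does.

If this period never ends, Keeper wins. Otherwise it ends with a write on some register $r_0$, after which every open register has exactly one write left. Take the play up to this write as the body, so that $\ell=C-1$. No more retirements occur, and Keeper can answer one more miss. Assume, for a contradiction, that two more misses occur.

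If the first is a deal, stop the play at that request and put $\epsilon=0$. Otherwise stop at the second and put $\epsilon=1$. The resulting tail satisfies the assumptions of Section 5.2.

For a retired color $i$, let $\nu_i$ be its need at retirement. Its register had then been written $C-\nu_i$ times, and the color contributes at least $\nu_i-1$ to $D$. So the body contains at least $n(C-1)-D$ misses. The whole play contains at most $N-D+R$ misses. Therefore
$$R-\epsilon\ge n(C-1)+1-N>T-N.\tag{4}$$
We will contradict (4) using Lemma 5.2.

Suppose that color $i$ is retired in round $\rho_i$. Let $\lambda_i=C-\rho_i$ be the number of rounds from that one on, and let $a_i$ be the number of descents that start after the retirement. Then $\sum_i a_i=\sum_t x_t$, and $a_i\le\lambda_i$ by Lemma 5.5(b). By Lemma 5.5(a), this color and its register contribute at least
$$(\nu_i-1)+(C-\nu_i+1-\rho_i)=\lambda_i$$
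to $D+W$. So (3) gives
$$R\le N-(n-1)p-k_0-\sum_i(\lambda_i-a_i).\tag{5}$$

Call a retired color $i$ *overdrawn* if $a_i>\nu_i$. Call it *exceptional* if it has a current card at retirement and that card is spent in some descent.

In the exceptional case, that descent starts before the retirement, since spent cards have open color at its start. Its last reload comes after the retirement, since the card is still current then. Lemma 5.5(b) thus gives $a_i<\lambda_i$. Also, the cards held in open registers at the start of a descent cease to be current at its first reload. So the card in question is reloaded in that descent, and this reload lies in the body and is not the descent's last.

Say that a color *takes part* in a descent if it is retired before the descent starts or has a card spent in it. By Lemma 5.7, exactly $q_t+n-1$ colors take part in descent $t$, and the color of its root does not.

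A color that is neither overdrawn nor exceptional takes part in at most $B$ descents. This is clear if it is never retired. If it is retired, it has at most $B-\nu_i$ spent cards, and $a_i\le\nu_i$.

Let $K_1$ consist of $K_0$ and all overdrawn or exceptional colors, and let $k=|K_1|$. Then $k\le k_0+n-1$. For $k\le j\le m$, choose a set $K\supseteq K_1$ of $j$ colors. At most $j-1$ colors of $K$ take part in any descent, so
$$R+(n-1)p\le(j-1)p+(m-j)B.\tag{6}$$

*Case 1: every overdrawn color has $a_i<\lambda_i$.* The sum in (5) is then at least $k-k_0$. So (5) and (6) give (1) and (2) with $X=R$. This contradicts (4).

*Case 2: some overdrawn color has $a_i=\lambda_i$.* By Lemma 5.5(b), the last $a_i$ descents then occupy the last $\lambda_i$ rounds, one round each. We show that Lemma 5.2 applies with $p-1$ in place of $p$.

Let $i'$ be the last overdrawn color to be retired. Put $a=a_{i'}$, and call the last $a$ descents *late*. Let $n'$ be the number of registers open just after $i'$ is retired. At each late reload, between $0$ and $n'-1$ registers are ahead of $r_0$. By Lemma 5.5(c), at most $n'$ late reloads lie in the body.

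Let $g$ be the number of exceptional colors whose current card at retirement is spent in a late descent. These colors account for $g$ late reloads in the body, none of them last in its descent. At least $a-\epsilon$ late descents have their last reload in the body. Hence
$$a+g\le n'+\epsilon.\tag{7}$$

Consider a color $z$ that is still open just after $i'$ is retired and is not one of these $g$ colors. At that moment it has at most $\nu_{i'}\le a-1$ current or undealt cards. These include all its cards spent in late descents. If $z$ is retired later, they also include the $\nu_z$ cards counted in its need at retirement. None of those is spent in a late descent, and $a_z\le\nu_z$ by the choice of $i'$. So $z$ takes part in at most $a-1$ late descents.

By (7), the number of colors taking part in every late descent is therefore at most
$$n-n'+g\le n-a+\epsilon.$$
So the colors of $K$ take part in late descents at most
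$$j(a-1)+n-a+\epsilon=(j-1)a-(j-n)+\epsilon$$
times in total. Using this bound in place of $(j-1)a$ in the derivation of (6), we get
$$R-\epsilon\le(j-n)(p-1)+(m-j)B.$$
Also, (5) and $k\le k_0+n-1$ give
$$R-\epsilon\le N-(n-1)(p-1)-k.$$
Lemma 5.2 again contradicts (4). ⊣

### 5.4. Exact values.

**Theorem 5.9.** *Suppose that $n=1$, or $b=0$, or both $m\ge2n^2$ and $b\ge6n^3$. If $nC\ge T$, then Keeper wins.*

*Proof.* This time the rule is to retire the chosen register if it has no writes left. No color is retired, so $D=0$.

Keeper can fail only at a miss that occurs after all $nC$ writes have been made. Suppose that this happens, and stop the play at that request. There have been $nC+1$ misses, so
$$R>T-N.\tag{8}$$
Let the body end with the last write, and let $r_0$ be the register written. Then $\ell=C$.

By Lemma 5.5(a), a register retired in round $\rho$ has been charged at least $C+1-\rho$ cards, one for each round from $\rho$ on. Let $h_t$ be the number of rounds containing reloads of descent $t$. Lemma 5.5(b) gives
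$$W\ge\sum_t x_th_t.\tag{9}$$

For a set $K\supseteq K_0$ of $j$ colors, let $o_t$ count the cards spent in descent $t$ whose colors are outside $K$. Lemma 5.7 gives
$$q_t\le j-n+x_t+o_t,\qquad\sum_t o_t\le(m-j)B.\tag{10}$$

If $n=1$, no register has been retired. The same holds if $b=0$, because no color is dealt twice and so no card is charged. In these cases every $x_t$ is zero, and (3), (10), and Lemma 5.2 contradict (8).

Now let $n\ge2$, $m\ge2n^2$, and $b\ge6n^3$. Call descent $t$ *heavy* if $x_t\ge1$ and $q_t\ge(n-1)^2+2$. A heavy descent has at least $(n-1)^2+1$ reloads in the body. By Lemma 5.5(a), at most $n-1$ of them lie in any one round, so $h_t\ge n$.

Let $p'$ be $p$ plus the number of heavy descents. By (9), $W-\sum_t x_t\ge(n-1)(p'-p)$. So (3) gives
$$R\le N-(n-1)p'-k_0.\tag{11}$$

Put $\kappa=n^2-n+2$, and let $\max\{k_0,\kappa\}\le j\le m$. Then $j-n\ge(n-1)^2+1$. A descent that is not heavy satisfies $q_t\le j-n+o_t$, by (10) if $x_t=0$ and by its size otherwise. A heavy descent satisfies $q_t\le2(j-n)+o_t$, since $x_t\le n-1\le j-n$. Summing gives
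$$R\le(j-n)p'+(m-j)B.\tag{12}$$
If $k_0\ge\kappa$, then (11), (12), and Lemma 5.2 contradict (8).

Suppose that $k_0<\kappa$. Since $R>0$, we have $k_0\ge1$. Put $\Delta=R-(m-n)B$. From (11), and from (12) with $j=\kappa$,
$$\Delta\le b-(n-1)(p'-B),\qquad\Delta\le(\kappa-n)(p'-B).$$
Eliminating $p'-B$ gives
$$\Delta\le b-\frac{(n-1)b}{n^2-n+1}\le b-\frac b{n+1}.$$

On the other hand, take $s=\lceil b/(2n^2-1)\rceil$ in the definition of $\beta$. Then $(m-n)s\ge b-(n-1)s$ and $\lceil b/(s+1)\rceil\le2n^2-1$. Hence
$$\beta\ \ge\ b-(2n^2-1)-(n-1)s\ \ge\ b-(2n^2+n-2)-\frac b{2(n+1)}\ \ge\ b-\frac b{n+1}.$$
The last step uses $b\ge6n^3$ and
$$6n^3-2(n+1)(2n^2+n-2)=2(n-2)(n^2-n-1)\ge0.$$
Thus $\Delta\le\beta$, contradicting (8). ⊣

## §6. Open questions.

Is $c^*(m,n,b)=\lceil T/n\rceil-1$ for all $m>n$ and all $b$? We know of no counterexample. The strategy of Theorem 5.8 can lose one write at each retirement, and a proof along those lines would have to avoid this loss.

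When more than one team member must succeed, Theorem 4.3 decides each inclusion but gives no formula. It would be interesting to determine, for fixed $u,m,v,n$, how the least sufficient $c$ grows with $b$.
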